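# Predictive Enforcement When Crime Is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

An enforcement agency learns about crime only where it patrols. Che, Kim, and Mierendorff solve its problem for one neighborhood with a two-state Markov crime condition. We solve it approximately for any number of correlated neighborhoods with general stationary hidden crime rates, provided that dependence is short-ranged and crime is unlikely within that range. Up to an explicit error that vanishes with sparsity, the long-run average loss is minimized by constant routine patrol plus a fixed local crackdown after each detection. The routine levels solve a static program. Up to a similar error, greedy use of exact Bayesian forecasts leads to a congestion equilibrium, with no patrol-weighted saving over full enforcement. With strategic offenders, one neighborhood, and vanishingly rare hot spots, greedy prediction yields more crime than either optimal prediction or no prediction.

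**Keywords:** Data-driven enforcement, restless bandit with correlated arms, Cox process, rent dissipation

## 1 Introduction

Predictive policing systems divide a city into small cells and send officers where recent records point to high risk. The conditions behind those records need not respect cell boundaries or follow simple dynamics. A drug market may build up, move across a street, and disappear. Much of this is seen only if someone is sent to look.

Che, Kim, and Mierendorff (2023), henceforth CKM, analyze this feedback for one neighborhood whose hidden condition switches between two states. When prediction matters, their optimal policy alternates between a constant partial patrol and a crackdown of fixed length. They also find that acting greedily on correct forecasts does no better in the long run than ignoring the data.

Their arguments rely on the belief being a single number that returns to one after every detection. In a city with correlated, non-Markov conditions, the belief is a distribution over entire histories, and a patrol in one place informs decisions elsewhere. What should such a city do, and does greedy prediction still waste its data?

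We answer these questions when crime is *sparse*. Crimes are Poisson given a hidden stationary vector of rates, all crimes are equally harmful, and the criterion is long-run average loss. A parameter $\delta$ measures how likely a crime is within the range over which conditions remain dependent. Inside that range the dependence is unrestricted, and a hot spot may produce arbitrarily many crimes. Prediction can therefore be very valuable even when $\delta$ is small.

Our first result reduces the dynamic problem to a static one. For an explicit function $F$, every policy with average patrol vector $\bar y$ loses at least $F(\bar y)$, up to an error of order $\delta$. Constant routine patrol with local crackdowns attains this bound, up to an error of the same order. When dependence has finite range, the error per neighborhood does not grow with the city. Thus no forecasting method or rotation of patrols can improve much on a rule that asks only whether a crime was recently detected nearby.

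Our second result explains the failure of greedy prediction. Routine patrol uncovers hot spots, which lowers the crime rate in places that still look quiet. A greedy agency keeps patrolling until this rate falls to the cost of patrol, much as open access exhausts the rent from a fishery. Up to errors of order $\delta$, its allocation is a congestion equilibrium and its patrol-weighted saving over full enforcement is zero. If it patrols all neighborhoods equally on average, and the mean number of crimes near a given crime is bounded, its advantage over non-predictive enforcement vanishes with $\delta$.

Finally, we let offenders respond, in the case of one neighborhood and in the limit of rare hot spots. Each regime has a unique equilibrium crime level, and the greedy regime has the highest. As the patrol cost per hot spot grows, crime under optimal prediction grows only as its square root. In the other two regimes it grows linearly.

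These results are approximations. They cover CKM's model when its high-crime state is infrequent, and do not replace their exact solution otherwise.

**Related Literature.** CKM extend Keller, Rady, and Cripps (2005) to a changing state. The three regimes, the form of our near-optimal policy, and the model of offenders come from their paper. Lum and Isaac (2016) and Ensign et al. (2018) study feedback loops caused by faulty inference. Inference here is correct.

The problem is a restless bandit (Whittle, 1988), a class that is intractable in general (Papadimitriou and Tsitsiklis, 1999). The optimality and approximation results of Ahmad et al. (2009), Guha, Munagala, and Shi (2010), and Liu, Weber, and Zhang (2021) concern independent arms with Markov structure. Grünewälder and Khaleghi (2019) allow jointly stationary arms and show that a fixed arm is nearly optimal under weak dependence. We allow strong short-range dependence, under which fixed allocations can be far from optimal.

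We borrow two tools. The convexity of the non-detection probability in effort is classical in search theory (Stone, 1975; Brown, 1980). To make errors independent of city size, we use the induction behind the local lemma of Erdős and Lovász (1975). Mellor et al. (2026) find constant effort optimal in a patrol model without travel times, and Press (2009) derives a square-root screening rule. Our reading of greedy enforcement draws on Wardrop (1952) and Gordon (1954).

## 2 Preliminaries

### 2.1 Setup

A city is a set $J$ of $n$ neighborhoods. The hidden crime rates $\Lambda=(\Lambda_j(t))_{j\in J,\,t\in\mathbb R}$ form a nonnegative process that is stationary in time, with right-continuous paths having left limits. Let $\mu_j=\mathbb E\Lambda_j(0)\in(0,\infty)$. Given $\Lambda$, crimes follow independent Poisson processes with these rates.

From time $0$, a **policymaker (PM)** chooses patrol levels $y_j(t)\in[0,1]$ at unit costs $c_j>0$. We set $y=0$ before time $0$. Each crime carries an independent mark $U$, uniform on $(0,1]$, and is detected and stopped if $U\le y_j(t)$. Otherwise it goes unobserved and costs society one unit.

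A *policy* specifies $y(t)$ as a measurable function of $t$, the detections before $t$, and an independent random device. The PM's *forecast* $p_j(t)$ is the expectation of $\Lambda_j(t)$ given that information. Write $\mu=\sum_j\mu_j$ and $c=\sum_jc_j$.

**PM's payoff.** For a process $X$, let
$$\langle X\rangle=\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}\mathbb EX(t)\,dt,$$
where $T_k\to\infty$ is any sequence along which the averages in question converge. Our results hold along every such sequence. Average patrol and losses are
$$\bar y_j=\langle y_j\rangle,\qquad L_j=\langle c_jy_j+(1-y_j)\Lambda_j\rangle,\qquad L=\sum_jL_j .$$

**Sparse crime.** Fix a time span $\tau>0$ and a symmetric adjacency relation on $J$. Let $\mathcal N(j)$ be the set of neighborhoods adjacent to $j$, including $j$. Points $(i,s)$ and $(j,t)$ are *close* if $i\in\mathcal N(j)$ and $|t-s|\le\tau$. Throughout, we assume one of the following conditions and define $\delta$ accordingly.

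**(A1) Finite range.** Each $\mathcal N(j)$ has at most $d$ members. The restrictions of $\Lambda$ to two subsets of $J\times\mathbb R$ are independent whenever no point of one is close to a point of the other. Each neighborhood has a crime in $[0,\tau)$ with probability at most $q$. Set $\delta=d^2q$.

**(A2) Fading memory.** All neighborhoods are adjacent, and $q$ is the probability that the city has a crime in $[0,\tau)$. For an independent copy $\Lambda'$, all $j$, all $t\ge\tau$, and all measurable $g$ with values in $[0,1]$,
$$\Big|\mathbb E\big[\Lambda_j(t)\{g(\Lambda_{\le0},\Lambda_{\ge\tau})-g(\Lambda'_{\le0},\Lambda_{\ge\tau})\}\big]\Big|\le\beta\mu_j .$$
Set $\delta=\sqrt q+\beta$.

Condition (A1) suits large cities, while (A2) permits dependence at all lags.

For example, let $\Lambda\in\{0,\lambda\}$ be CKM's chain, with total switching rate $\alpha$ and high-state probability $\pi_0$. Then $q\le\pi_0(1+\alpha\tau)$. The probability of the high state at $\tau$, given the state at $0$, differs from $\pi_0$ by at most $2\pi_0e^{-\alpha\tau}$ on average. By the Markov property, (A2) holds with $\beta=2e^{-\alpha\tau}$. Taking $\tau=\alpha^{-1}\log(1/\pi_0)$ gives $\delta\to0$ as $\pi_0\to0$, uniformly in $\lambda$ and $\alpha$.

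### 2.2 Three enforcement regimes

**Non-predictive enforcement (NP).** The PM picks the best constant allocation and loses $L_{NP}=\sum_j\min\{c_j,\mu_j\}$.

**Greedy predictive enforcement (GP).** The PM sets $y_j=1$ if $p_j>c_j$ and $y_j=0$ if $p_j<c_j$. We measure any policy's departure from this rule by its *slack* $\gamma=\sum_j\gamma_j$, where
$$\gamma_j=\big\langle(1-y_j)(p_j-c_j)^++y_j(c_j-p_j)^+\big\rangle .$$
Exactly greedy policies have $\gamma=0$. Policies with arbitrarily small slack always exist: it suffices to plan greedily at the start of short shifts (Appendix B.4).

**Optimal predictive enforcement (OP).** The PM minimizes $L$. Let $L_{OP}$ be its infimum over all policies and sequences $T_k$.

## 3 Exogenous Crime

### 3.1 Near-optimal enforcement

Let $Z(j,t)=\mathcal N(j)\times[t-\tau,t)$ be the *recent vicinity* of $(j,t)$. For $z\in[0,1]^J$, define
$$m_j(z)=\mathbb E\Big[\Lambda_j(0)\exp\Big(-\sum_{i\in\mathcal N(j)}z_i\int_{-\tau}^0\Lambda_i(s)\,ds\Big)\Big]. \tag{1}$$
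Under constant patrol $z$, this is the rate of crimes in $j$ with no detection in their recent vicinity. Set
$$F(z)=\sum_j\big[c_jz_j+(1-z_j)m_j(z)\big]. \tag{2}$$
The **two-speed policy** with routine level $z$ chooses $y_j(t)=1$ if there was a detection in $Z(j,t)$, and $y_j(t)=z_j$ otherwise.

**Theorem 1.** *Assume (A1) or (A2).*

*(i) Every policy satisfies $L\ge F(\bar y)-16\delta\mu$.*

*(ii) The two-speed policy with routine level $z$ has $\bar y_j\le z_j+\delta$, and misses crimes in $j$ at a long-run rate of at most $(1-z_j)m_j(z)$.*

*Consequently,*
$$\min_zF(z)-16\delta\mu\ \le\ L_{OP}\ \le\ \min_zF(z)+\delta c .$$

*Proof.* See Appendix B.1. □

Part (i) applies to each average allocation separately. It therefore also bounds what can be achieved under budget or fairness constraints on $\bar y$.

The difficulty is that silence is informative. After an intense patrol finds nothing, the PM can briefly withdraw at little risk. One might expect a well-timed rotation across correlated neighborhoods to exploit this and beat constant patrol.

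To see why it cannot do much better, consider crimes that come with no recent detection nearby. Those missed equal the total minus those caught. The total is convex in the patrol path. The number caught is approximately minus the logarithm of the probability of no detection, which is concave in the path. Smoothing the path over time thus lowers the total and, approximately, raises the catch.

**Remark 1 (The role of hidden rates).** The assumption that crimes are Poisson given $\Lambda$ matters. Suppose instead that they come in rare pairs exactly $\ell<\tau$ apart. Routine patrol at level $1/2$, backed by crackdowns, misses $3/4$ of a crime per pair. Switching routine patrol on and off every $\ell$ units of time misses only $1/2$.

**Remark 2 (A fixed force).** Under (A1), the policy can respect a cap at every instant. Suspend all crackdowns whenever more than $d^2+n\sqrt\delta$ neighborhoods call for one. Total patrol then never exceeds $\sum_jz_j+d^2+n\sqrt\delta$. Crimes in the recent vicinities of all but $d^2$ neighborhoods are jointly independent of $\Lambda_j(t)$, and each vicinity contains a crime with probability at most $\delta$. By Markov's inequality, suspensions add at most $\sqrt\delta\,\mu$ to missed crime.

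**Remark 3 (A hit-rate condition).** Call a detection *routine* if $U\le z_j$. Give neighborhood $i$ one credit for each of the following:

- a routine detection in $i$ whose recent vicinity contains no routine detection;
- a non-routine detection whose recent vicinity contains exactly one routine detection, located in $i$.

Let $C_i$ be the rate of credits. Differentiating (2) and using the Poisson probabilities of zero and one event gives $z_i\,\partial F/\partial z_i=c_iz_i-C_i$. At a minimizer with $0<z_i<1$, credits per unit of routine patrol therefore equal $c_i$. This is a counterpart of the hit-rate condition of Knowles, Persico, and Todd (2001), and checking it requires no model of $\Lambda$.

### 3.2 Comparison with greedy and non-predictive enforcement

Call $z$ a **congestion equilibrium** if $z_j=1$ whenever $m_j(z)>c_j$ and $z_j=0$ whenever $m_j(z)<c_j$. Equivalently, $G(z)=0$, where
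$$G(z)=\sum_j\big[(1-z_j)(m_j(z)-c_j)^++z_j(c_j-m_j(z))^+\big].$$
Such an allocation minimizes (2) while treating the rates $m_j$ as fixed.

**Theorem 2.** *Assume (A1) or (A2). For a policy with slack $\gamma$, let $e=\gamma+22\delta\mu+2\delta c$. Then*
$$G(\bar y)\le e\qquad\text{and}\qquad\sum_j\bar y_j\,(c_j-L_j)^+\le e .$$

*Proof.* See Appendix B.2. □

Full enforcement loses $c_j$ in neighborhood $j$. So when $e$ is small, a greedy PM can save appreciably over full enforcement only where she rarely patrols.

Let
$$K=\max_j\ \mu_j^{-1}\,\mathbb E\Big[\Lambda_j(0)\int_{Z(j,0)}\Lambda\Big].$$
This bounds the mean number of crimes in the recent vicinity of a crime.

**Corollary 1 (Payoff comparison).** *In Theorem 2, suppose that $K<\infty$ and that $\bar y_j$ is the same for all $j$. Then*
$$-\gamma\ \le\ L_{NP}-L\ \le\ 4\delta\mu+\sqrt{(1+K)\mu e}.$$

*Proof.* See Appendix B.3. □

Equal average patrol is automatic with one neighborhood. It also holds for a symmetric policy in a city whose symmetries carry any neighborhood to any other. In these cases CKM's equivalence between GP and NP holds approximately, however crime spreads within the range of dependence.

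### 3.3 Rare hot spots

Suppose hot spots are born at Poisson rate $\varepsilon$. Each has an independent, identically distributed profile $h$, and adds $h_j(a)\ge0$ to $\Lambda_j$ at age $a\in[0,\tau)$. Profiles are right-continuous with left limits and vanish outside $[0,\tau)$. Their sizes $S_j=\int h_j$ have positive means and finite second moments. They may otherwise grow and move in any way.

We write costs as $\varepsilon c_j$, so that $c_j$ is now a cost per hot spot, and let $\varepsilon\to0$. Condition (A1) holds with $d=n$ and $q=2\tau\varepsilon$, and $K$ stays bounded.

By Mecke's formula, a Poisson process seen from one of its points consists of that point and an independent copy of the process. Hence $m_j(z)/\varepsilon$ equals
$$m_j^0(z)=\mathbb E\int_0^\tau h_j(a)\exp\Big(-\int_0^az\cdot h\Big)da$$
times a factor in $[1-2\tau\varepsilon,1]$. Since $\sum_jz_jm_j^0(z)=\mathbb E[1-e^{-z\cdot S}]$, the function $F/\varepsilon$ converges uniformly to
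$$F^0(z)=\sum_jc_jz_j+\sum_jm^0_j(z)-\mathbb E[1-e^{-z\cdot S}]. \tag{3}$$
This function is convex. By Theorem 1, $L_{OP}/\varepsilon\to\min F^0$, and the average patrol of policies within $o(\varepsilon)$ of optimal approaches the set of minimizers.

With one neighborhood, put $\phi(u)=\mathbb E[1-e^{-uS}]$. Then
$$F^0(z)=cz+(1-z)\,\phi(z)/z .$$
Only the distribution of a hot spot's size matters. Its duration and shape do not.

**Two-neighborhood example.** Each hot spot has size $c/2$ in neighborhood 1 and then moves to neighborhood 2, where it has size $2c$. Here $c$ denotes the cost of patrolling either neighborhood, and is large. We have
$$m_1^0=\frac{1-e^{-cz_1/2}}{z_1},\qquad m_2^0=e^{-cz_1/2}\,\frac{1-e^{-2cz_2}}{z_2}.$$

Since $m_1^0<c$, the unique congestion equilibrium has $z_1=0$ and $z_2\in(0,1)$. There $F^0=3c/2$, which is also the NP loss. By Theorems 1 and 2 and the general bound $L\le L_{NP}+\gamma$ (Appendix B.3), this is the limiting loss of policies with slack $o(\varepsilon)$.

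By contrast, $F^0(c^{-1/2},0)\le2\sqrt c+1$. Any minimizer has $z_1\ge1/(3\sqrt c)$, since otherwise $(1-z_1)m_1^0$ alone exceeds this value. Then
$$\partial F^0/\partial z_2\ge c-e^{-\sqrt c/6}(2c+2c^2)>0,$$
so $z_2=0$.

In the limit, GP puts all its average patrol in the high-crime neighborhood and OP puts none there. This over-policing arises without biased forecasts or a budget constraint. The ratio of the two losses grows without bound in $c$. □

## 4 Endogenous Crime

Consider the hot-spot model with one neighborhood. Profiles now describe opportunities, and offenders choose a constant crime level $x>0$ that multiplies them. As in CKM, offenders do not see the data, and they are indifferent when the long-run share of crimes stopped is $\hat y\in(0,1)$.

We impose no upper bound on $x$. Scaling up the profiles scales down every equilibrium $x$ proportionally, so a bound $x\le1$ is slack when opportunities are abundant.

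Call $x\in(0,\infty)$ a **limit equilibrium** of a regime if, as $\varepsilon\to0$, there are crime levels $x_\varepsilon\to x$ and policies whose share of crimes stopped tends to $\hat y$. Given $x_\varepsilon$, the policies must be optimal constants under NP, have slack $o(\varepsilon)$ under GP, and lose at most $L_{OP}+o(\varepsilon)$ under OP.

**Theorem 3.** *In the one-neighborhood hot-spot model, each regime has a unique limit equilibrium, and:*

*(i) $x_{GP}>x_{NP}=c/\mathbb ES$ and $x_{GP}>x_{OP}$.*

*(ii) The limiting loss per hot spot is $c$ under NP and GP, and strictly less under OP.*

*(iii) As $c\to\infty$, $x_{GP}/x_{NP}\to1/(1-\hat y)$, while $x_{OP}$ and the OP loss are of exact order $\sqrt c$.*

*Proof.* See Appendix C. □

A greedy PM maintains routine patrol only if crime in apparently quiet times covers its cost. That takes more crime overall than is needed to motivate a PM who sees only the average. An optimizing PM also counts the later crimes that a first detection lets her stop, so less crime suffices to keep her patrolling. For large $c$, OP deters far more than NP. This differs from the ranking in Proposition 7 of CKM (2023), where NP deters most.

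## 5 Conclusion

When crime is sparse over the range of its dependence, city-wide predictive enforcement reduces approximately to choosing routine patrol levels in a static program. Greedy prediction solves a congestion problem in place of that program, and dissipates the savings where it patrols. This happens with exact Bayesian forecasts, so better forecasting from the same data cannot repair it.

The error bounds are additive and are informative only for small $\delta$. Dense crime, unequal harms, and strategic displacement between neighborhoods remain outside the analysis.

## References

Ahmad, S., M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari (2009): "Optimality of Myopic Sensing in Multichannel Opportunistic Access," *IEEE Transactions on Information Theory*, 55, 4040–4050.

Brown, S. S. (1980): "Optimal Search for a Moving Target in Discrete Time and Space," *Operations Research*, 28, 1275–1289.

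Che, Y.-K., J. Kim, and K. Mierendorff (2023): "Predictive Enforcement," working paper. Revised in 2026 as "Data-Driven Monitoring and Deterrence in a Changing Environment," arXiv:2405.04764.

Ensign, D., S. Friedler, S. Neville, C. Scheidegger, and S. Venkatasubramanian (2018): "Runaway Feedback Loops in Predictive Policing," *Conference on Fairness, Accountability and Transparency*, 160–171.

Erdős, P., and L. Lovász (1975): "Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions," in *Infinite and Finite Sets*, 609–627.

Gordon, H. S. (1954): "The Economic Theory of a Common-Property Resource: The Fishery," *Journal of Political Economy*, 62, 124–142.

Grünewälder, S., and A. Khaleghi (2019): "Approximations of the Restless Bandit Problem," *Journal of Machine Learning Research*, 20.

Guha, S., K. Munagala, and P. Shi (2010): "Approximation Algorithms for Restless Bandit Problems," *Journal of the ACM*, 58(1).

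Keller, G., S. Rady, and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

Knowles, J., N. Persico, and P. Todd (2001): "Racial Bias in Motor Vehicle Searches: Theory and Evidence," *Journal of Political Economy*, 109, 203–229.

Liu, K., R. Weber, and C. Zhang (2021): "Low-Complexity Algorithm for Restless Bandits with Imperfect Observations," arXiv:2108.03812.

Lum, K., and W. Isaac (2016): "To Predict and Serve?" *Significance*, 13(5), 14–19.

Mellor, E., K. Glazebrook, K. Lin, and R. Shone (2026): "Robust Patrol in a Dispersed Environment," arXiv:2608.10935.

Papadimitriou, C., and J. Tsitsiklis (1999): "The Complexity of Optimal Queuing Network Control," *Mathematics of Operations Research*, 24, 293–305.

Press, W. H. (2009): "Strong Profiling Is Not Mathematically Optimal for Discovering Rare Malfeasors," *Proceedings of the National Academy of Sciences*, 106, 1716–1719.

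Stone, L. D. (1975): *Theory of Optimal Search*. Academic Press.

Wardrop, J. G. (1952): "Some Theoretical Aspects of Road Traffic Research," *Proceedings of the Institution of Civil Engineers*, 1, 325–362.

Whittle, P. (1988): "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, 25A, 287–298.

## A Preliminary Results

For a deterministic path $v:J\times\mathbb R\to[0,1]$ and a set $A\subset J\times\mathbb R$, let
$$W_v(A)=\exp\Big(-\int_Av\Lambda\Big),\qquad M_j(t;v)=\mathbb E\big[\Lambda_j(t)W_v(Z(j,t))\big].$$
Write $M_j(t)$ for the function $M_j(t;\cdot)$ evaluated at the realized patrol path. It lies in $[0,\mu_j]$ and is known to the PM at time $t$.

For a given $(j,t)$, put $Z=Z(j,t)$ and
$$H=J\times(-\infty,t),\qquad B=\Big(\bigcup_{i\in\mathcal N(j)}\mathcal N(i)\Big)\times[t-2\tau,t),\qquad R=H\setminus B .$$
Condition (A1) gives two facts:

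- **(I1)** $\Lambda$ on $Z\cup\{(j,t)\}$ is independent of $\Lambda$ on $R$.
- **(I2)** $\Lambda_j(t)$ is independent of $\Lambda$ on $H\setminus Z$.

### A.1 Forecasts in quiet times

**Lemma 1.** *Fix a policy and a point $(j,t)$. Let $Q$ be the event of no detection in $B$. Then*
$$\mathbb P(Q^c)\le2\delta,\qquad\mathbb E(M_j-p_j)^+\le4\delta\mu_j,\qquad\mathbb E\big[(p_j-M_j)^+1_Q\big]\le2\delta\mu_j .$$

*Proof.* The probability of a crime in $B$ is at most $2d^2q$ under (A1) and at most $2q$ under (A2). This gives the first bound.

Let $f\in[0,1]$ be any function of the PM's information at $t$. Run the policy a second time, with the same random device and marked crimes, but with all crimes in $B$ deleted. Let $\tilde y$, $\tilde f$ and $\tilde M_j$ be the resulting path and values. Up to time $t$, they depend only on the device and the marked crimes in $R$.

The two runs choose the same patrol up to and including the time of the first detection in $B$. Thus $Q$ is the event that no crime in $B$ has $U\le\tilde y$, and the runs agree on $Q$. Given $\Lambda$, crimes in $B$ are Poisson and independent of those in $R$. Therefore
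$$\mathbb E[f\Lambda_j(t)1_Q]=\mathbb E[\tilde f\Lambda_j(t)W_{\tilde y}(B)].$$
We transform the right side in three steps.

*Step 1: Replace $B$ by $Z$.* This raises the expression by at most
$$\mathbb E\Big[\Lambda_j(t)\Big(1-\exp\Big(-\int_{B\setminus Z}\Lambda\Big)\Big)\Big].$$
The increase is at most $2\delta\mu_j$ under (A1), by (I2), and at most $(q+\beta)\mu_j$ under (A2).

*Step 2: Replace $\mathbb E[\tilde f\Lambda_j(t)W_{\tilde y}(Z)]$ by $\mathbb E[\tilde f\tilde M_j]$.* Under (A1) the two are equal by (I1). Under (A2), apply the assumed inequality, shifted by $t-2\tau$, to $g=\mathbb E[\tilde fW_{\tilde y}(Z)\mid\Lambda]$. The two differ by at most $\beta\mu_j$.

*Step 3: Replace $\mathbb E[\tilde f\tilde M_j]$ by $\mathbb E[fM_j]$.* The change is at most $\mu_j\mathbb P(Q^c)$.

Adding the errors gives, under either condition,
$$-4\delta\mu_j\le\mathbb E[f\Lambda_j(t)1_Q]-\mathbb E[fM_j]\le2\delta\mu_j .$$
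Recall that $\mathbb E[f\Lambda_j(t)]=\mathbb E[fp_j]$. Taking $f=1\{M_j>p_j\}$ in the left inequality gives the second bound. Taking $f=1\{p_j>M_j\}1_Q$ in the right inequality gives the third. □

### A.2 The value of timing

**Lemma 2.** *For every policy,*
$$\langle M_j\rangle\ge m_j(\bar y)\ \text{ for each }j,\qquad\sum_j\langle y_jM_j\rangle\le\sum_j\bar y_jm_j(\bar y)+12\delta\mu .$$

*Proof.* Draw $s$ uniformly from $[0,T_k]$, independently of everything else. As $k\to\infty$, the mean of the random path $y(s+\cdot)$ converges to the constant $\bar y$, uniformly on bounded intervals.

By stationarity, $M_j(s)=M_j(0;y(s+\cdot))$. Jensen's inequality for the exponential, followed by dominated convergence, gives the first claim.

The second claim is trivial if $\delta>1/12$, so assume $\delta\le1/12$. Steps 1–3 treat (A1), and Step 4 treats (A2). Let $v$ be a deterministic path vanishing outside $[0,T]$, and consider the detections it would produce.

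*Step 1: For each $(j,t)$, the number $\vartheta:=1-\mathbb EW_v(H)/\mathbb EW_v(R)$ is at most $4\delta$.*

Partition $H$ into cells $\{i\}\times[t-(l+1)\tau,t-l\tau)$, $l\ge0$. Let $E_a$ be the event of a detection in cell $a$. Only finitely many of these events are possible, and $\mathbb P(E_a)\le q$. By (A1), $E_a$ is independent of the joint outcome in all cells other than at most $3d$ nearby ones.

We claim that
$$\mathbb P(E_a\mid\text{no detection in }\mathcal S)\le2q$$
for every finite set $\mathcal S$ of cells not containing $a$. Use induction on $|\mathcal S|$, and split $\mathcal S$ into the nearby cells $\mathcal S_1$ and the rest $\mathcal S_2$. If $\mathcal S_1$ is empty, independence gives the claim. Otherwise the induction hypothesis applies to $\mathcal S_2$, and the probability is at most
$$\frac{\mathbb P(E_a\mid\text{no detection in }\mathcal S_2)}{\mathbb P(\text{no detection in }\mathcal S_1\mid\text{no detection in }\mathcal S_2)}\le\frac q{1-6dq}\le2q .$$

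Now $\vartheta$ is the probability of a detection in $B$ given none in $R$. Since $B$ consists of at most $2d^2$ cells, $\vartheta\le4\delta$.

*Step 2: The ratio $r_j(t):=\mathbb E[\Lambda_j(t)W_v(H)]/\mathbb EW_v(H)$ satisfies*
$$M_j(t;v)-4\delta\mu_j\le r_j(t)\le M_j(t;v)+6\delta\mu_j . \tag{4}$$

By (I1),
$$\mathbb E[\Lambda_j(t)W_v(Z)W_v(R)]=M_j(t;v)\,\mathbb EW_v(R).$$
By (I2), inserting the factor $W_v(B\setminus Z)$ lowers this by at most
$$\mu_j\,\mathbb E\big[(1-W_v(B\setminus Z))W_v(R)\big]\le\mu_j\vartheta\,\mathbb EW_v(R).$$
Hence $M_j(t;v)-\vartheta\mu_j\le(1-\vartheta)r_j(t)\le M_j(t;v)$. Since $\vartheta\le4\delta\le1/3$, (4) follows.

*Step 3: Averaging.* Define $\Psi(v)=-\log\mathbb EW_v(J\times[0,T])$. Differentiating in the endpoint of the time interval gives
$$\Psi(v)=\int_0^T\sum_jv_j(t)r_j(t)\,dt . \tag{5}$$

For a probability distribution $P$ over such paths with mean $\bar v$,
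$$\int\Psi\,dP\le\Psi(\bar v). \tag{6}$$
Indeed, Jensen's inequality gives $W_{\bar v}\exp(\int\Psi\,dP)\le\int W_ve^{\Psi(v)}P(dv)$, and the right side has expectation one.

Let $v^s$ be $y(s+\cdot)$ on $[0,T]$ and zero elsewhere. Removing earlier patrol can only raise $M_j$, so (4) and (5) give
$$\int_0^T\sum_jy_j(s+t)M_j(s+t)\,dt\le\Psi(v^s)+4\delta\mu T .$$
Average over $s$ and the realized path, apply (6), and let $k\to\infty$:
$$T\sum_j\langle y_jM_j\rangle\le\Psi(\bar y1_{[0,T]})+4\delta\mu T .$$

For the constant path, $M_j(t;\bar y1_{[0,T]})=m_j(\bar y)$ when $\tau\le t\le T$. By (4) and (5),
$$\Psi(\bar y1_{[0,T]})\le T\sum_j\bar y_jm_j(\bar y)+\tau\mu+6\delta\mu T .$$
Divide by $T$ and let $T\to\infty$. This proves the claim under (A1).

*Step 4: Condition (A2).* Take $T=l\tau$ with $l=\lceil q^{-1/2}\rceil$, and replace $\Psi$ by
$$\Phi(v)=1-\mathbb EW_v(J\times[0,T])=\int_0^T\sum_jv_j(t)\,\mathbb E[\Lambda_j(t)W_v(H)]\,dt .$$
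By Jensen's inequality, $\Phi$ also satisfies (6).

For $t\le T$, the variable $1-W_v(H\setminus Z)$ depends only on times before $t-\tau$ and has mean at most $lq$. So (A2) gives
$$M_j(t;v)-(lq+\beta)\mu_j\le\mathbb E[\Lambda_j(t)W_v(H)]\le M_j(t;v).$$
The averaging in Step 3, now with $T$ fixed, yields the claim with error $(lq+\beta+1/l)\mu\le3\delta\mu$. □

## B Proofs for Sections 2 and 3

### B.1 Proof of Theorem 1

By Lemma 1 and then Lemma 2,
$$\sum_j\langle(1-y_j)p_j\rangle\ge\sum_j\langle(1-y_j)M_j\rangle-4\delta\mu\ge\sum_j(1-\bar y_j)m_j(\bar y)-16\delta\mu .$$
The left side is the rate of missed crime. Adding $\sum_jc_j\bar y_j$ proves (i).

For (ii), a crackdown at $(j,t)$ requires a crime in $Z(j,t)$. This has probability at most $\delta$, so $\bar y_j\le z_j+\delta$.

From time $0$, every crime in $i$ with $U\le z_i$ is detected. A crime at $(j,t)$ with $t\ge\tau$ is therefore missed only if its mark exceeds $z_j$ and $Z(j,t)$ contains no such crime. This happens at rate $(1-z_j)m_j(z)$. □

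### B.2 Proof of Theorem 2

Write $m_j=m_j(\bar y)$, and let
$$a_j=\langle(M_j-c_j)^+\rangle,\qquad b_j=\langle(c_j-M_j)^+\rangle .$$
At each time,
$$(M_j-c_j)^+\le(p_j-c_j)^++(M_j-p_j)^+,$$
$$(c_j-M_j)^+\le(c_j-p_j)^++(p_j-M_j)^+1_Q+c_j1_{Q^c}.$$
Multiply the first inequality by $1-y_j$ and the second by $y_j$. Adding them and applying Lemma 1 gives
$$a_j-\langle y_j(M_j-c_j)\rangle\le\gamma_j+6\delta\mu_j+2\delta c_j .$$
Sum over $j$ and use the second part of Lemma 2:
$$\sum_j\big[a_j-\bar y_j(m_j-c_j)\big]\le\gamma+18\delta\mu+2\delta c . \tag{7}$$

The first part of Lemma 2 says that $a_j-b_j\ge m_j-c_j$. This has two consequences.

First, $a_j\ge(m_j-c_j)^+$. So the left side of (7) is at least $G(\bar y)$, which proves the first assertion.

Second, the $j$th summand of (7) is at least $a_j-\bar y_j(a_j-b_j)\ge\bar y_jb_j$. Also,
$$L_j=c_j-\langle(c_j-p_j)^+\rangle+\gamma_j,$$
so Lemma 1 gives $(c_j-L_j)^+\le b_j+4\delta\mu_j$. Multiplying by $\bar y_j$, summing, and using (7) proves the second assertion. □

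### B.3 Proof of Corollary 1

For any policy, $L_j=\langle\min\{c_j,p_j\}\rangle+\gamma_j\le\min\{c_j,\mu_j\}+\gamma_j$. Hence $L\le L_{NP}+\gamma$.

Let $z$ be the common value of the $\bar y_j$, and let $\Delta=L_{NP}-L$. Since $L_{NP}\le c$, Theorem 2 gives $z\Delta\le e$.

From $e^{-u}\ge1-u$ we get $m_j(\bar y)\ge\mu_j(1-Kz)$. Lemmas 1 and 2, together with $M_j\le\mu_j$, then yield
$$L\ge\sum_j\langle(1-y_j)M_j\rangle-4\delta\mu\ge\mu-(1+K)\mu z-4\delta\mu .$$
Since $L_{NP}\le\mu$, it follows that $\Delta-4\delta\mu\le(1+K)\mu z$. If the left side is positive, then
$$(\Delta-4\delta\mu)^2\le(1+K)\mu z\Delta\le(1+K)\mu e .$$
This gives the upper bound. □

### B.4 Policies with small slack

Divide time into shifts of length $\ell$. Set $y_j(t)=1$ if the expectation of $\Lambda_j(t)$ at the start of the shift exceeds $c_j$, and $y_j(t)=0$ otherwise.

The expected slack at $(j,t)$ is $\mathbb E[(g-y_j)(\Lambda_j-c_j)]$, where $g=1\{p_j>c_j\}$. If no crime has yet occurred during the shift, $g$ agrees with an indicator $\tilde g$ determined at its start. By the choice of $y_j$, we have $\mathbb E[(\tilde g-y_j)(\Lambda_j-c_j)]\le0$. Hence
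$$\gamma_j\le\mathbb E\Big[(\Lambda_j(0)+c_j)\Big(1-\exp\Big(-\int_{J\times[-\ell,0)}\Lambda\Big)\Big)\Big].$$
This tends to zero with $\ell$, by dominated convergence. □

## C Proof of Theorem 3

Let $\sigma=\mathbb ES$ and
$$\psi(u)=\frac{\phi(u)}u=\mathbb E\int_0^Se^{-uw}dw .$$
The function $\psi$ is convex and decreases strictly from $\sigma$ to $0$. The function $\phi$ is strictly increasing and strictly concave. Thus $\chi(u):=\phi(u)-u\phi'(u)$ increases strictly from $0$.

Suppose $x_\varepsilon\to x>0$. By Section 3.3, $m(z)/\varepsilon\to x\psi(xz)$ uniformly in $z$. So $F/\varepsilon$ converges uniformly to the strictly convex function
$$F_x(z)=cz+(1-z)x\psi(xz)=cz+x\psi(xz)-\phi(xz).$$

*Step 1: The PM's response.* Under OP, Theorem 1 shows that $\bar y$ converges to the unique minimizer $z$ of $F_x$, and that $L/\varepsilon\to F_x(z)$.

Under GP, Theorem 2 shows that $\bar y$ converges to the congestion equilibrium $z$ for the rate $x\psi(xz)$. It is unique because $\psi$ is strictly decreasing. Corollary 1 gives $L/\varepsilon\to\min\{c,x\sigma\}$. This limit equals $F_x(z)$ in each of the cases $z=0$, $0<z<1$, and $z=1$.

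Policies of the required kind exist in both regimes, by Theorem 1(ii) and Appendix B.4. Subtracting patrol costs shows that missed crime per hot spot tends to $(1-z)x\psi(xz)$. Total crime per hot spot tends to $x\sigma$. So $x$ is a limit equilibrium if and only if the regime's response $z$ satisfies
$$(1-z)\psi(xz)=(1-\hat y)\sigma . \tag{8}$$

*Step 2: The offenders' indifference curve.* Equation (8) forces $0<z<1$. Define $\bar u$ by $\psi(\bar u)=(1-\hat y)\sigma$. The solutions of (8) are parametrized by $u=xz\in(0,\bar u)$:
$$z(u)=1-\frac{(1-\hat y)\sigma}{\psi(u)},\qquad x(u)=\frac u{z(u)} .$$
Here $z(u)$ decreases strictly from $\hat y$ to $0$, and $x(u)$ increases strictly from $0$ to $\infty$.

*Step 3: Existence, uniqueness, and ranking.* On this curve, the GP condition $x\psi(xz)=c$ and the OP condition $F_x'(z)=0$ become, respectively,
$$c=\frac{\phi(u)}{z(u)}\qquad\text{and}\qquad c=\frac{\phi(u)}{z(u)}+\frac{(1-z(u))\chi(u)}{z(u)^2}. \tag{9}$$
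Both right sides increase continuously and strictly from $0$ to $\infty$ on $(0,\bar u)$, and the second is strictly larger. Each equation therefore has a unique root, and $u_{OP}<u_{GP}$. Hence $x_{OP}<x_{GP}$.

Under NP, the share of crimes stopped equals the constant patrol level. An interior level is optimal exactly when $x\sigma=c$. So $x_{NP}=c/\sigma<c/\psi(u_{GP})=x_{GP}$, which proves (i).

The limiting losses under NP and GP are $\min\{c,x\sigma\}=c$. Under OP, the unique minimizer is interior, so the loss is below $F_x(1)=c$. This proves (ii).

*Step 4: Large costs.* As $c\to\infty$, both roots of (9) tend to $\bar u$. Thus
$$\frac{x_{GP}}{x_{NP}}=\frac{\sigma}{\psi(u_{GP})}\to\frac1{1-\hat y}.$$
The second equation in (9) gives $c\,z(u_{OP})^2\to\chi(\bar u)>0$. So $x_{OP}=u_{OP}/z(u_{OP})$ is of exact order $\sqrt c$. The same is true of the OP loss, which equals $c\,z(u_{OP})+(1-\hat y)\sigma x_{OP}$. This proves (iii). □
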